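# Adaptive Tracking below the Square-Root Rate: Fully Actuated Systems with Steep Activations and Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a known activation $f$ can make the system $x_{t+1}=f(A^*x_t+B^*u_t)+w_{t+1}$ easier to control adaptively than a linear one. Performance is the cumulative squared distance, over $T$ steps, from the closed loop designed with the true parameters. We treat fully actuated systems with bounded noise and componentwise, strongly monotone activations of regular, at most exponential growth. The reference design is Lipschitz and contractive, and it excites the activation within a region where $f$ is Lipschitz. For designs that require probing, and noise with finite Fisher information, one modulus of continuity of $f$ determines the local minimax error within a factor $\log T$. If all coordinates share one activation, this error has order $\sqrt T$ exactly when the activation is Lipschitz. Its exact order is $T^{p/(3p-1)}$ for a power activation of degree $p>1$, $T^{1/3}$ for $\sinh$, and $T^{q/(1+q)}$ for a cusp of order $q$. For locally Lipschitz activations, controllers with bounded signals cannot beat $\sqrt T$. The rates hold globally for activations of linear growth. For scalar power activations they hold globally if $p<3+2\sqrt2$, while for $p\ge 3+2\sqrt2$ and i.i.d. noise with a bounded density no controller is globally stabilizing.

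**Key words:** Stochastic nonlinear systems, adaptive tracking, minimax rates, limits of feedback.

## 1 INTRODUCTION

We study the recurrent system
$$x_{t+1}=f(A^*x_t+B^*u_t)+w_{t+1},\qquad t\ge0, \tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, a known activation $f$, and an unknown parameter $\theta^*=[A^*,B^*]^\top$. Zhang, Wahlberg and Zhang (2026) posed the following problem for (1). A design mechanism assigns a feedback law $\pi_\theta$ to each parameter $\theta$. Without knowing $\theta^*$, one must reproduce the trajectory $(x_t^*,u_t^*)$ that $\pi_{\theta^*}$ would generate under the same noise. The cumulative tracking error is
$$S_T=\sum_{t=0}^T\big(\|x_t-x_t^*\|^2+\|u_t-u_t^*\|^2\big).$$
For monotone Lipschitz activations, they combine weighted least squares with a decaying probing signal. Their bound on $S_T$ has an exponent between $1/2$ and $1$.

In that analysis the nonlinearity is an obstacle. Yet in (1) the input acts before $f$ and the noise is added after it. The controller can therefore steer the argument of $f$ to a place where $f$ is steep, so that a parameter error is amplified before the noise corrupts it. Such a visit costs tracking error and may destabilize the system. We determine how much can be gained in this way.

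### 1.1 Related literature

For linear systems, the optimal regret of adaptive linear-quadratic control has order $\sqrt T$, up to logarithms (Simchowitz and Foster, 2020; Cassel et al., 2020; Ziemann and Sandberg, 2021). Polylogarithmic rates are available when the reference closed loop itself reveals the parameters that matter. See Liu (2026a) and Vignola et al. (2026), and Wang et al. (2025) for nonlinear systems. We consider the other situation, in which probing is necessary. Recent work on nonlinearly parameterized regulators (Liu et al., 2026; Li, 2026) follows a given reference signal, for which accurate prediction suffices.

In active learning, cusps and jumps can be located quickly by noisy bisection (Burnashev and Zigangirov, 1974; Castro and Nowak, 2008). Rajaraman et al. (2023) give a ridge bandit in which a steep link reduces regret. Moduli of continuity are a classical description of minimax rates (Donoho and Liu, 1991). In (1), however, a large regressor must be produced, paid for and removed through the unknown dynamics.

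For $y_{t+1}=\theta y_t^p+u_t+w_{t+1}$, global stabilization is possible exactly when $p<4$ (Guo, 1997; Li and Xie, 2006). An unknown input gain lowers the threshold to $3$ (Li and Guo, 2010). Extensions include Li and Guo (2011) and Liu (2026b,c), the last of which uses large pulses for identification. In these power-law models the input is outside the nonlinearity.

### 1.2 Main contributions

Under the assumptions of Section 2, which include full actuation and bounded noise, we obtain three results.

- We define a rate $\mathcal R(T)$ from $f$ alone and construct a controller with $\mathbb ES_T=O(\sum_{2^k\le T}\mathcal R(2^k))$. It probes by rare bursts and allows cusps, jumps and exponential growth. In general it needs a small prior parameter set. That restriction disappears when $f$ grows at most linearly.
- When probing is necessary and the noise is regular (Assumption 4), every controller incurs error of order at least $\mathcal R(T)$ at some parameter. Every number in $(0,1/2]$ is the exact minimax exponent for some activation.
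- For scalar power activations, the threshold for global stabilization is $p=3+2\sqrt2$. As $p$ increases to it, the globally attainable exponent decreases from $1/2$ to $1/(2\sqrt2)$.

To our knowledge, neither these rates nor this threshold has appeared before. Our results do not contain those of Zhang et al. (2026), who also allow underactuation, saturating activations and some unbounded noises.

Section 2 states the assumptions and problems. Section 3 treats estimation and Section 4 treats control. Section 5 works out an example, and Section 6 concludes. Proofs are in the appendices.

**Notations.** The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $B^+$ is the pseudoinverse, and $[n]=\{1,\dots,n\}$. The $e_j$ are coordinate vectors, and $e_0=0$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. We write $\phi_t=[x_t^\top,u_t^\top]^\top$ and call $z_t=\theta^{*\top}\phi_t$ the pre-activation.

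## 2 Preliminaries and Problem Formulation

Controllers are causal and may be randomized. They know $f$, the design mechanism, and the sets and constants in Assumptions 1–3.

**Assumption 1.** The map $f(z)=(f_1(z_1),\dots,f_n(z_n))^\top$ satisfies $f(0)=0$. There are $\alpha>0$ and $\kappa\ge1$ such that, for all $i$, all real $z'\ge z$ and all $s\in[0,1]$,
$$f_i(z')-f_i(z)\ge\alpha(z'-z), \tag{2}$$
$$|f_i(z\pm1)|\le\kappa(1+|f_i(z)|),\qquad |f_i(sz)|\le\kappa(1+s|f_i(z)|). \tag{3}$$

Condition (3) restricts only the size of $f_i$, up to constant factors. Continuity is not required.

**Assumption 2.** The parameter $\theta^*$ lies in a compact convex set $\Theta$ with nonempty interior, on which $\operatorname{rank}B=n$. The noise $\{w_t,\mathcal F_t\}$ is a martingale difference sequence with $\|w_t\|\le\bar w$.

Put $\zeta_\theta(x)=Ax+B\pi_\theta(x)$. The reference trajectory is given by $x_0^*=x_0$, $u_t^*=\pi_{\theta^*}(x_t^*)$ and $x_{t+1}^*=f(\zeta_{\theta^*}(x_t^*))+w_{t+1}$.

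**Assumption 3.** The following hold uniformly over $\theta,\theta'\in\Theta$.

(a) $\|\pi_\theta(x)-\pi_{\theta'}(x')\|\le L\|x-x'\|+L\|\theta-\theta'\|(1+\|x\|)$.

(b) The map $\zeta_\theta$ takes values in a compact set $\mathcal Z_0\ni0$. For some $\nu>0$, $f$ is Lipschitz on the closed $\nu$-neighborhood $\mathcal Z$ of $\mathcal Z_0$.

(c) Any two solutions of $x_{t+1}=f(\zeta_\theta(x_t))+w_{t+1}$, driven by the same sequence with $\|w_t\|\le\bar w$, satisfy $\|x_t-x_t'\|\le L\lambda_0^t\|x_0-x_0'\|$, where $\lambda_0\in(0,1)$.

(d) There is $\sigma>0$ such that, almost surely, the conditional law $P_t$ of $w_{t+1}$ given $\mathcal F_t$ satisfies
$$\int\zeta_\theta(y+w)\zeta_\theta(y+w)^\top P_t(dw)\ge\sigma I\quad\text{for all }\theta\in\Theta,\ y\in f(\mathcal Z).$$

Write $\mathcal X=\{f(z)+w:z\in\mathcal Z,\ \|w\|\le\bar w\}$. This set is bounded and contains $x_t^*$ for $t\ge1$. Parts (a) and (c) correspond to conditions of Zhang et al. (2026). Part (d) concerns only the $n$ pre-activations, so the reference regressors may leave $m$ directions unexcited.

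The next assumption is used only for the lower bound on $S_T$. It says that some direction invisible to the reference loop matters for the design.

**Assumption 4.** The noise is i.i.d. with a density $\psi$ such that $1-\int\sqrt{\psi(w)\psi(w-y)}\,dw\le C\|y\|^2$. There is $\theta^\circ\in\operatorname{int}\Theta$ such that, for each $i\in[n]$, some unit vector $\gamma_i\in\mathbb R^{n+m}$ satisfies
$$\gamma_i^\top\begin{bmatrix}x\\ \pi_{\theta^\circ}(x)\end{bmatrix}=0,\qquad 
\mathbb E\big\|\pi_{\theta^\circ+s\gamma_ie_i^\top}(y+w_1)-\pi_{\theta^\circ}(y+w_1)\big\|^2\ge c_0s^2$$
for all $x\in\mathcal X$, all $y\in f(\mathcal Z)$ and all small $s>0$, where $c_0>0$.

The condition on $\psi$ holds if $\sqrt\psi\in H^1(\mathbb R^n)$, that is, if the Fisher information is finite.

**Definition 1.** For $\delta>0$ and $T\ge1$, let
$$\omega_i(\delta)=\sup\Big\{\frac{\min\{1,|f_i(v')-f_i(v)|\}}{\rho}:\ \rho\ge1,\ |f_i(v)|\le\rho,\ |v'-v|\le\rho\delta\Big\},$$
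$$\omega=\min_i\omega_i,\qquad \mathcal R(T)=\inf_{\delta>0}\big\{T\delta^2+\omega(\delta)^{-2}\big\}. \tag{4}$$

The definition has the following interpretation. An experiment with signals of size $\rho$ costs about $\rho^2$ and turns a parameter error $\delta$ into a shift $\rho\delta$ of the pre-activation. If the output then moves by $h\le1$, about $h^{-2}$ repetitions detect the error. Thus $\omega(\delta)^{-2}$ is the price of accuracy $\delta$, while $T\delta^2$ is the price of controlling with that accuracy.

**Lemma 1.** *Under Assumption 1, $\omega$ is nondecreasing, $\min\{1,\alpha\delta\}\le\omega(\delta)\le1$, and $1\le\mathcal R(T)\le C\sqrt T$. Suppose all $f_i$ coincide. If $f_1$ is not globally Lipschitz, then $\mathcal R(T)=o(\sqrt T)$. Moreover, the following orders hold as $\delta\to0$ and $T\to\infty$.*

| Activation $f_1(z)$ | $\omega(\delta)$ | $\mathcal R(T)$ |
|---|---|---|
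| globally Lipschitz | $\delta$ | $T^{1/2}$ |
| power: $z+\operatorname{sgn}(z)\lvert z\rvert^p$, $p>1$ | $\delta^{p/(2p-1)}$ | $T^{p/(3p-1)}$ |
| $\sinh z$ | $\delta^{1/2}$ | $T^{1/3}$ |
| cusp: $z+1+\operatorname{sgn}(z-1)\lvert z-1\rvert^q$, $0<q<1$ | $\delta^q$ | $T^{q/(1+q)}$ |
| jump: $z+\mathbf 1\{z\ge1\}$ | $1$ | $1$ |

Lemma 1 is proved in Appendix E.

### 2.1 Examples

**Example 1 (Saturated one-step design).** The input minimizing $\|Ax+Bu\|^2+\|u\|^2$ is $K_\theta x$, where $K_\theta=-B^\top F_\theta$ and $F_\theta=(I+BB^\top)^{-1}A=A+BK_\theta$. Let $\mathcal Z_0$ be the ball of radius $\nu$ about $0$, let $\Pi$ be the projection onto it, and set
$$\pi_\theta(x)=B^+\big(\Pi(F_\theta x)-Ax\big).$$
Suppose $f$ is $\beta$-Lipschitz on $\mathcal Z$. Suppose that, throughout $\Theta$, $A$ is nonsingular and $\|F_\theta\|(2\beta\nu+\bar w)\le\nu$. Let the noise be i.i.d. with finite Fisher information.

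Then $\pi_\theta(x)=K_\theta x$ on $\mathcal X$, the closed loop contracts by a factor $1/2$, and $F_\theta$ is nonsingular. Hence Assumption 3 holds.

For Assumption 4, take any interior $\theta^\circ$ and any nonzero $v\in\mathbb R^m$. Put $B_s=B^\circ+se_iv^\top$ and $A_s=A^\circ-se_iv^\top K_{\theta^\circ}$, so that $A_s+B_sK_{\theta^\circ}=F_{\theta^\circ}$. The identity $K_\theta=-B^\top(A+BK_\theta)$ shows that the perturbed gain $K_s$ satisfies
$$(I+B_s^\top B_s)(K_s-K_{\theta^\circ})=-s\,ve_i^\top F_{\theta^\circ}.$$
Thus $\|K_s-K_{\theta^\circ}\|\ge cs$, and Assumption 4 holds with $\gamma_i$ proportional to $[-v^\top K_{\theta^\circ},v^\top]^\top$.

### 2.2 Problem formulation

Let $\Theta_0\subseteq\Theta$ be a known compact convex set containing $\theta^*$.

**Problem 1.** Estimate $\theta^*$ to accuracy $\delta$ with probing energy of order $\omega(\delta)^{-2}$, without risking instability.

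**Problem 2.** Decide when (1) can be stabilized almost surely, and find the order of
$$\mathcal S(T)=\inf_{\text{controllers}}\ \sup_{\theta^*\in\Theta_0}\mathbb E\,S_T.$$

## 3 Parameter estimation

In this section $\|x_0\|\le R$, where $R$ also bounds $\mathcal X$, and $\Theta_0$ has diameter at most a small number $\epsilon$.

### 3.1 Parameter estimation algorithm

**Consistent parameters.** By (2), the closure of $\{z:|x_{s+1,i}-f_i(z)|\le\bar w\}$ is an interval of length at most $2\bar w/\alpha$. Let $\Theta_t$ consist of the $\theta\in\Theta_0$ for which $(\theta^\top\phi_s)_i$ lies in this interval for all $s<t$ and all $i$. This set is compact and convex, and it contains $\theta^*$. With $D=1+2\sqrt n\,\bar w/\alpha$,
$$\|(\theta-\theta^*)^\top\phi_s\|\le D-1\qquad(\theta\in\Theta_t,\ s<t). \tag{5}$$

**Aiming.** Fix one element of $\Theta_0$, and let the columns of $N$ be an orthonormal basis of the kernel of its input matrix. Put $\xi=(x,N^\top u)\in\mathbb R^m$. For small $\epsilon$ and $\theta\in\Theta_0$, the linear map $\phi\mapsto(\xi,\theta^\top\phi)$ has an inverse $\Phi_\theta$ with $\|\Phi_\theta\|\le C_\Phi$. Define
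$$[G(\theta',\theta),\,H(\theta',\theta)]=(\theta'-\theta)^\top\Phi_\theta,$$
where $G$ has $m$ columns and $H$ has $n$. Then, for every $\phi$,
$$(\theta'-\theta)^\top\phi=G(\theta',\theta)\,\xi+H(\theta',\theta)\,\theta^\top\phi. \tag{6}$$
To *aim at* $\zeta$ with an estimate $\hat\theta$ is to apply the input for which $\hat\theta^\top\phi=\zeta$. We take $N^\top u=0$ unless stated otherwise.

**Bursts.** Let $r\ge r_0:=\max\{8\kappa,\bar w\}$. Let $i\in[n]$, $j\in\{0,\dots,m\}$ and $|\tau|\le D/r$, and let $v$ lie in the closure of $\{z:|f_i(z)|\le r\}$. The *burst* $(r,i,j,v,\tau)$ consists of the following moves.

1. *Launch.* If $1\le j\le n$, aim at $(\bar z+8\kappa D+2)e_j$, where $\bar z=\sup\{z:f_j(z)\le2r\}$. Let $X$ be the $j$th entry of the resulting state. Otherwise skip this move, and set $X=r$ if $j>n$ and $X=0$ if $j=0$.
2. *Measure.* Aim at $(v-\tau X)e_i$, with $N^\top u=re_{j-n}$ if $j>n$. The $i$th entry of the resulting state is the *reading*.
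3. *Return.* Aim twice at $0$.

Set $\delta_k^2=2^{1-k}\mathcal R(2^k)$. By (4) and the monotonicity of $\omega$,
$$\omega(\delta_k)^{-2}\le2\mathcal R(2^k),\qquad \delta_k^2/2\le\delta_{k+1}^2\le\delta_k^2. \tag{7}$$

**Algorithm 1.** Fix $\eta\in(0,1)$, $M\ge r_0$ and an integer $\Lambda\ge2$. Start with any $\bar\theta_0\in\Theta_0$ and $\Delta_0=\delta_0$. Epoch $k=0,1,\dots$ has four steps.

*Step 1 (calibration).* Treat the levels $r=2r_0,4r_0,\dots$ up to the first one that is at least $2M/\omega(\delta_k)$, skipping those already treated. At each level, choose an estimate in the current $\Theta_t$ and perform these bursts:

- $(r,1,j,0,0)$ for each $j\in[m]$;
- $(r,i,0,v,0)$ for each $i\in[n]$ and both endpoints $v$ of $\{z:|f_i(z)|\le r\}$.

Then let $\hat\theta_k$ be the projection of $\bar\theta_k$ onto $\Theta_t$.

*Step 2 (comparisons).* For each $i$, choose $(\rho,v,v')$ admissible for $\omega_i(\delta_k)$ with
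$$h:=\min\{1,|f_i(v')-f_i(v)|\}\ge\rho\,\omega(\delta_k)/2. \tag{8}$$
Put $r=M\rho$ and $\bar y=f_i(v)+\frac h2\operatorname{sgn}(v'-v)$. For each $j\in[m]$ and each $\tau\in\eta\Delta_k\mathbb Z$ with $|\tau|\le(C_\Phi+3)\Delta_k$, carry out the following test $(i,j,\tau)$.

- If $\tau>D/r$, answer "below". If $\tau<-D/r$, answer "above".
- Otherwise perform the burst $(r,i,j,v,\tau)$ with $\hat\theta_k$ a total of $\lceil\Lambda/h^2\rceil$ times. Answer "above" if the mean reading exceeds $\bar y$, and "below" if it does not.

*Step 3 (certainty equivalence).* Apply $u_t=\pi_{\hat\theta_k}(x_t)$ on an interval $I_k$ of $T_k=\Lambda2^k$ steps.

*Step 4 (update).* Let $\mathcal C_k$ be the set of $\theta\in\Theta_0$ with $\|\theta-\hat\theta_k\|\le\Delta_k$ that satisfy:

- $G(\theta,\hat\theta_k)_{ij}\ge\tau-2\eta\Delta_k$ for each test answered "above";
- $G(\theta,\hat\theta_k)_{ij}\le\tau+2\eta\Delta_k$ for each test answered "below";
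- $\big\|\sum_{t\in I_k}\phi_t\,(x_{t+1}-f(\theta^\top\phi_t))^\top\big\|\le\eta\Delta_kT_k$.

If $\mathcal C_k\ne\emptyset$, choose $\bar\theta_{k+1}\in\mathcal C_k$ and set $\Delta_{k+1}=\max\{\Delta_k/2,\delta_{k+1}\}$. Otherwise set $\bar\theta_{k+1}=\hat\theta_k$ and $\Delta_{k+1}=2\Delta_k$.

Estimates are always chosen from compact sets, and we take the lexicographic minimum.

Step 1 makes the bursts safe for every admissible noise realization. Step 2 measures the $m$ regressor directions in $\ker\hat\theta_k^\top$, and Step 3 measures the other $n$ without probing. Step 4 recovers from wrong answers by enlarging its search radius. This idea comes from backtracking search (Feige et al., 1994) and zooming quantizers (Brockett and Liberzon, 2000).

### 3.2 Convergence analysis

**Theorem 1.** *Let Assumptions 1–3 hold. For each $R$ there are $\epsilon=\epsilon(R)>0$ and constants $\eta,M,\Lambda,C$ such that, if $\|x_0\|\le R$ and $\operatorname{diam}\Theta_0\le\epsilon$, Algorithm 1 has the following properties for every $\theta^*\in\Theta_0$.*

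*(i) Almost surely, the sum of $1+\|\phi_t\|^2$ over all bursts of epoch $k$ is at most $C\omega(\delta_k)^{-2}$. Also $x_t\in\mathcal X$ and $z_t\in\mathcal Z$ for $t\in I_k$.*

*(ii) $\mathbb E\|\hat\theta_k-\theta^*\|^2\le\delta_k^2$. In particular, $\hat\theta_k\to\theta^*$ almost surely.*

The proof is in Appendix A.

## 4 Nonlinear Adaptive Control

We distinguish one local case and two global cases.

- **(L)** $\|x_0\|\le R$ and $\operatorname{diam}\Theta_0\le\epsilon(R)$.
- **(G1)** $\Theta_0=\Theta$, $x_0$ is arbitrary, and $|f_i(z)|\le C(1+|z|)$ for all $i$ and $z$.
- **(G2)** $\Theta_0=\Theta$, $x_0$ is arbitrary, $n=m=1$, and $f(z)=z+\operatorname{sgn}(z)|z|^p$ with $1<p<3+2\sqrt2$.

**Adaptive control law.** In case (L) we run Algorithm 1. In cases (G1) and (G2) we first run the finite start-up phase of Appendix B.

### 4.1 Adaptive stabilization

**Theorem 2.** *Under Assumptions 1–3, in each of the cases (L), (G1) and (G2), this law gives*
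$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^T\|x_t\|^2<\infty\quad\text{a.s., for every }\theta^*\in\Theta_0.$$

The bound on $p$ in (G2) is sharp.

**Theorem 3.** *Let $n=m=1$ and $f(z)=z+\operatorname{sgn}(z)|z|^p$ with $p\ge3+2\sqrt2$. Let Assumption 2 hold, with i.i.d. noise having a bounded density. If $|x_0|$ is large enough, then for every controller there is $\theta^*\in\Theta$ with*
$$\mathbb P\big(|x_t|\ge\exp(2^t)\text{ for all }t\ge1\big)\ge1/2.$$

Here $\Theta$ may be arbitrarily small. The dependence of $\epsilon$ on $R$ in case (L) therefore cannot be removed. Theorems 2 and 3 are proved in Appendices B and C.

### 4.2 Adaptive tracking

**Theorem 4.** *Under the conditions of Theorem 2, the same law, which does not know $T$, satisfies*
$$\sup_{\theta^*\in\Theta_0}\mathbb E\,S_T\le C\sum_{1\le 2^k\le T}\mathcal R(2^k).$$
*For every $\theta^*\in\Theta_0$ and $s>1$, it also gives $S_T=O(\mathcal R(T)(\log T)^s)$ almost surely. The constants may depend on $x_0$.*

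**Theorem 5.** *Let Assumptions 1–4 hold. Fix $x_0$ and a neighborhood of $\theta^\circ$. There is $c>0$ such that, for all large $T$ and every controller, some $\theta^*$ in this neighborhood satisfies*
$$\mathbb P\big(S_T\ge c\,\mathcal R(T)\big)\ge1/3.$$
*If $f$ is locally Lipschitz, then among controllers that keep $\|\phi_t\|$ below a fixed constant almost surely under $\theta^\circ$, the same holds with $\sqrt T$ in place of $\mathcal R(T)$.*

The proofs are in Appendices B and D. Together with Lemma 1, these theorems give the following result.

**Corollary 1.** *Let Assumptions 1–4 hold with $\theta^\circ\in\operatorname{int}\Theta_0$, in any of the cases (L), (G1) and (G2). For large $T$,*
$$c\,\mathcal R(T)\le\mathcal S(T)\le C\,\mathcal R(T)\log T.$$
*If all $f_i$ coincide, then:*

*(i) $\mathcal S(T)\asymp\sqrt T$ if $f_1$ is globally Lipschitz, and $\mathcal S(T)=o(\sqrt T)$ otherwise.*

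*(ii) $\mathcal S(T)\asymp\mathcal R(T)$ for the power, $\sinh$ and cusp activations of Lemma 1.*

*(iii) $\mathcal S(T)=O(\log T)$ for the jump activation.*

In (ii) the sum in Theorem 4 is geometric, so no logarithm is lost.

## 5 A Worked Example

Take $n=m=1$, $(A^*,B^*)\in[2,3]\times[5,6]$, and the noise density $\cos^2(\pi w/2)$ on $[-1,1]$. Use the design of Example 1 with $\nu=1/4$. The identity and the four explicit activations in Lemma 1 are $2.1$-Lipschitz on $[-1/2,1/2]$. Since $|F_\theta|\le3/26$ and $(3/26)(2.05)<1/4$, all four assumptions hold.

For $f(z)=z$ the minimax error has order $T^{1/2}$. For $z+z^3$ it has order $T^{3/8}$, and for $z+z^5$ it has order $T^{5/14}$, from every initial state. Controllers with bounded signals cannot beat $T^{1/2}$ in any of these cases. For $z+z^7$ the local order is $T^{7/20}$, but no controller stabilizes the system globally.

## 6 Conclusions

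For fully actuated systems (1) with bounded noise, and under the stated conditions on the activation and the design, the modulus $\omega$ determines the cost of probing. The square-root rate belongs exactly to Lipschitz activations. Faster growth lowers the tracking exponent, but for scalar powers it makes global stabilization impossible from $p=3+2\sqrt2$ onward.

For general activations, including jumps, our bounds may differ by a factor $\log T$. We have not treated underactuated systems or unbounded noise, and we have not determined the stabilization threshold for $n\ge2$.

## Appendix A. Proof of Theorem 1

Until $\eta,M,\Lambda$ are fixed, all constants are deterministic and independent of $\epsilon,\eta,M,\Lambda,r,k$ and $\Theta_0$. We decrease $\epsilon$ finitely many times. On $\Theta_0$ we have $\|G\|+\|H\|\le C\epsilon$.

Call $\theta\in\Theta_0$ *$r$-calibrated* if, for all $j\in[m]$ and $i\in[n]$,
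$$r\|G(\theta^*,\theta)e_j\|\le D,\qquad |z|\,\|H(\theta^*,\theta)e_i\|\le D\ \text{ whenever }|f_i(z)|\le r.$$

**Lemma 2.** *Suppose a burst of level $r$ starts from $\|x\|\le R$ and uses an $(r/2)$-calibrated estimate. Then all its regressors are $O(r)$, and its last pre-activation lies in $\mathcal Z$. At the measuring move,*
$$\xi_t=Xe_j+O(1),\qquad z_t=ve_i+O(1), \tag{9}$$
*and $r\le X\le Cr$ if $j\ge1$.*

**Proof.** Write $G,H$ for the matrices at $(\theta^*,\hat\theta)$. By (6), aiming at $\zeta$ produces the pre-activation $\zeta+G\xi+H\zeta$.

If $|f_l(z)|\le2r$, then (3) gives $|f_l(z/(8\kappa))|\le\kappa+r/4\le r/2$. Hence $|z|\|He_l\|\le8\kappa D$. This bound extends to the closure of the set of such $z$.

A launch therefore misses its target by at most $8\kappa D+C\epsilon\le8\kappa D+1$. Its $j$th pre-activation lies in $[\bar z+1,\bar z+C]$, and the others are $O(1)$. Thus $X\ge2r-\bar w\ge r$. Since $|f_j(\bar z-1)|\le2r$, repeated use of (3) gives $X\le Cr$. This proves the first part of (9), which is immediate when there is no launch.

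At the measuring move, $|\tau X|$, $X\|Ge_j\|$ and $|v|\|He_i\|$ are all $O(1)$. This gives the second part of (9). By (3), the next state is $O(r)$.

Since $\|G\|=O(1/r)$, the first return move produces a pre-activation, and hence a state, of size $O(1)$. The second produces a pre-activation of norm at most $C\epsilon\le\nu$.

Finally, all targets are $O(r)$ by (2). So are all regressors $\Phi_{\hat\theta}(\xi,\zeta)$. $\square$

**Lemma 3.** *Once level $r$ has been treated in Step 1, every element of $\Theta_t$ is $r$-calibrated.*

**Proof.** For small $\epsilon$, all of $\Theta_0$ is $r_0$-calibrated. Suppose the claim holds at level $r/2$, so that Lemma 2 applies at level $r$. Let $\theta$ remain consistent after these bursts. By (5) and (9), $\theta^\top\phi_t=ve_i+O(1)$ at each measuring move. Then (5) and (6) give
$$\|XG(\theta^*,\theta)e_j+vH(\theta^*,\theta)e_i\|\le D-1+C\epsilon\le D.$$
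The bursts with $v=0$ give the required bound on $G$. Those with $j=0$ give the bound on $H$. $\square$

**Proof of (i).** If $x_t\in\mathcal X$ and $u_t=\pi_{\hat\theta_k}(x_t)$, then $\theta^\top\phi_t=\zeta_{\hat\theta_k}(x_t)+O(\epsilon)\in\mathcal Z$ for every $\theta\in\Theta_0$. So Step 3 keeps the state in $\mathcal X$, and $\mathcal C_k$ is compact. Bursts also end in $\mathcal X$. By induction, every burst starts from $\|x\|\le R$, as Lemmas 2 and 3 require.

By (8), the levels in Step 2 satisfy $M\rho\le2M/\omega(\delta_k)$, so $\hat\theta_k$ is calibrated for them. Step 2 contains at least one burst, because $\tau=0$ is tested. Hence $I_k$ starts in $\mathcal X$.

Step 1 costs $O(M^2\omega(\delta_k)^{-2})$, by summing a geometric series. Step 2 has $O(1/\eta)$ tests. By (8), each costs $O(\Lambda M^2\rho^2/h^2)=O(\Lambda M^2\omega(\delta_k)^{-2})$. $\square$

Put $E_k=\|\hat\theta_k-\theta^*\|$.

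**Lemma 4.** *One can choose $\eta,M,\Lambda$ so that, conditionally on the past at the end of Step 1, both of the following hold with probability at least $1-1/4800$:*

*(a) if $E_k\le\Delta_k$, then $\theta^*\in\mathcal C_k$;*

*(b) every $\theta\in\mathcal C_k$ satisfies $\|\theta-\theta^*\|\le\Delta_k/4$.*

**Proof.** Drop the index $k$ from $\hat\theta,E,\Delta,\delta$, and write $G=G(\theta^*,\hat\theta)$. In a test, $|v|\le\rho/\alpha$ and $|\tau X|\le C$. By (6) and (9), there is $C_1\ge1$ such that each measuring move satisfies
$$|z_{t,i}-v-X(G_{ij}-\tau)|\le C_1\rho E. \tag{10}$$
Take $M=\max\{r_0,C_1/\eta\}$. Call an answer *wrong* in either of two cases:

- it is "below" while $G_{ij}\ge\tau+\eta(\Delta+E)$;
- it is "above" while $G_{ij}\le\tau-\eta(\Delta+E)$.

Answers given without bursts are never wrong, since $|G_{ij}|\le D/r$.

Suppose $G_{ij}\ge\tau+\eta(\Delta+E)$. As $X\ge M\rho$ and $\Delta\ge\delta$, (10) gives $z_{t,i}\ge v+\rho\delta\ge\max\{v,v'\}$. By monotonicity, $f_i(z_{t,i})\ge\bar y+h/2$ in every repetition. In the opposite case, $f_i(z_{t,i})\le\bar y-h/2$. Chebyshev's inequality for martingales therefore bounds the probability of a wrong answer by $4\bar w^2/\Lambda$.

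Consider also the two events
$$\Big\|\sum_{t\in I_k}\phi_tw_{t+1}^\top\Big\|\le\eta\Delta T_k,\qquad 
\sum_{t\in I_k}\zeta_{\hat\theta}(x_t)\zeta_{\hat\theta}(x_t)^\top\ge\frac{\sigma T_k}2I. \tag{11}$$
All summands are bounded. Since $T_k\Delta^2\ge2\Lambda$, Chebyshev's inequality shows that the first event fails with probability at most $C/(\eta^2\Lambda)$. For $t\in I_k$ we have $z_{t-1}\in\mathcal Z$, so by Assumption 3(d) the second fails with probability at most $C/T_k$.

Thus, outside an event of probability $C/(\eta^2\Lambda)$, no answer is wrong and (11) holds. Assume this from now on. Then (a) follows directly from the definition of $\mathcal C_k$.

For (b), let $\theta\in\mathcal C_k$ and $E'=\|\theta-\theta^*\|$, so that $E\le\Delta+E'$. Since $|G(\theta,\hat\theta)_{ij}|\le C_\Phi\Delta$, some tested $\tau$ satisfies
$$2\eta\Delta<\tau-G(\theta,\hat\theta)_{ij}\le3\eta\Delta.$$
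Its answer must have been "below", so $G_{ij}<\tau+\eta(\Delta+E)$. Arguing on the other side as well, we obtain
$$|G_{ij}-G(\theta,\hat\theta)_{ij}|\le5\eta(\Delta+E').$$
Write $(\theta^*-\theta)^\top\Phi_{\hat\theta}=[Y_1,Y_2]$. We have shown that $\|Y_1\|\le C\eta(\Delta+E')$.

By (2), the last condition defining $\mathcal C_k$, and (11),
$$\alpha\sum_{t\in I_k}\|(\theta^*-\theta)^\top\phi_t\|^2
\le E'\Big\|\sum_{t\in I_k}\phi_t\big(f(z_t)-f(\theta^\top\phi_t)\big)^\top\Big\|\le2\eta\Delta T_kE'.$$
On $I_k$ we have $(\theta^*-\theta)^\top\phi_t=Y_1\xi_t+Y_2\zeta_{\hat\theta}(x_t)$ with $\xi_t$ bounded. The second part of (11) now gives $\|Y_2\|^2\le C(\eta\Delta E'+\|Y_1\|^2)$. As $\Phi_{\hat\theta}^{-1}$ is bounded,
$$E'^2\le C\eta(\Delta+E')^2.$$
Choose $\eta$ with $C\eta\le1/25$. Then $E'\le\Delta/4$. Finally, choose $\Lambda$ so that the failure probability is at most $1/4800$. $\square$

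**Proof of (ii).** Let $V_k=\max\{\Delta_k,4E_k^2/\Delta_k\}$, so that $V_k\ge2E_k$. Projection onto $\Theta_t$ does not increase the distance to $\theta^*$.

Suppose (a) and (b) hold in epoch $k$.

- If $\mathcal C_k\neq\emptyset$, then $E_{k+1}\le\Delta_k/4\le\Delta_{k+1}/2$. Hence $V_{k+1}=\Delta_{k+1}\le\max\{V_k/2,\delta_{k+1}\}$.
- If $\mathcal C_k=\emptyset$, then $E_k>\Delta_k$. Hence $V_{k+1}\le\max\{2\Delta_k,2E_k^2/\Delta_k\}=V_k/2$.

In every case $E_{k+1}\le E_k+\Delta_k$ and $\Delta_k/2\le\Delta_{k+1}\le2\Delta_k$, so $V_{k+1}\le20V_k$. Therefore
$$\mathbb EV_{k+1}^2\le\Big(\frac14+\frac{400}{4800}\Big)\mathbb EV_k^2+\delta_{k+1}^2.$$
By (7), $y_k=\mathbb EV_k^2/\delta_k^2$ satisfies $y_{k+1}\le\frac23y_k+1$. For small $\epsilon$ we have $y_0=1$, so $y_k\le3$ and $\mathbb EE_k^2\le\delta_k^2$. Lemma 1 gives $\sum_k\delta_k^2<\infty$, which yields almost sure convergence. $\square$

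## Appendix B. Proofs of Theorems 2 and 4

**Case (L).** Let $t_0$ be the first time in $I_k$. By Theorem 1(i) and Assumption 3(a,b), on $I_k$ we have
$$x_{t+1}=f(\zeta_{\theta^*}(x_t))+w_{t+1}+O(E_k).$$
Remove these perturbations one at a time, applying Assumption 3(c) to each. This gives $\|x_t-x_t^*\|\le C(\lambda_0^{t-t_0}+E_k)$. By Assumption 3(a), the same bound holds for $\|u_t-u_t^*\|$.

The reference trajectory is bounded. Hence the tracking error $c_k$ accumulated in epoch $k$ satisfies
$$c_k\le C\big(\omega(\delta_k)^{-2}+1+2^kE_k^2\big),\qquad \mathbb Ec_k\le C\mathcal R(2^k).$$
The epochs with $2^k\le T$ cover the times $0,\dots,T$. This proves the bound in expectation.

For $s>1$, the series $\sum_kc_k/(\mathcal R(2^k)(k+1)^s)$ has finite expectation, so it converges almost surely. This gives the almost sure bound. In particular $S_T=o(T)$, and Theorem 2 follows.

For the global cases, it suffices to reach $\|x_t\|\le R$ and $\operatorname{diam}\Theta_t\le\epsilon(R)$ within a deterministic time, with deterministically bounded signals. We then start Algorithm 1 with $\Theta_t$ as its prior set. The argument above still applies, because it never used equality of the actual and reference initial states.

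**Start-up: shrinking the parameter set.** We use successively larger inputs, as in Chen and Hazan (2021). Fix a small $\epsilon_1>0$, and at each step put $U=(1+\|x_t\|)/\epsilon_1$.

First apply $u_t=Ue_l$ for $l=1,\dots,m$. By (5), all consistent parameters then satisfy $\|B-B^*\|\le C\epsilon_1$. Choose such a matrix $\hat B$.

Next, for each $j\in[n]$, apply $u_t=U\hat B^+e_j$ and then $u_{t+1}=0$. Here $z_t=U(e_j+O(\epsilon_1))$. Under linear growth, and trivially when $n=1$, it follows that $x_{t+1}=Xe_j+O(\epsilon_1U)$ with $X\ge\alpha U/2$. Then (5) gives $\|(A-A^*)e_j\|\le C\epsilon_1$.

After $m+2n$ steps we thus have $\operatorname{diam}\Theta_t\le C\epsilon_1$.

**Start-up: reducing the state.** Apply $u_t=-B^+Ax_t$, with $[A,B]^\top$ chosen from the current $\Theta_t$, until $\|x_t\|\le R$. Below, $R$ is chosen independently of $\epsilon_1$. We may therefore also require $C\epsilon_1\le\epsilon(R)$.

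In case (G1), $\|x_{t+1}\|\le C_2(1+\epsilon_1\|x_t\|)$ for a constant $C_2$. It suffices to take $R\ge3C_2$ and $C_2\epsilon_1\le1/2$.

In case (G2), write $\theta=(a,b)$ and define
$$k(\theta)=-a/b,\qquad k_t=u_t/x_t,\qquad g_t=|k_t-k(\theta^*)|=\frac{|z_t|}{|b^*x_t|},\qquad \ell_t=\log|x_t|. \tag{12}$$
Consider a stretch of time on which $|x_t|>R$, with $R$ large. There $|x_{t+1}|\asymp|z_t|^p$.

Let $\theta^*+(\tilde a,\tilde b)\in\Theta_{t+1}$ be the parameter used at time $t+1$. Its prediction of $f(z_t)$ is within $2\bar w$ of the true value, so its prediction of $z_t$ is within $C|z_t|^{1-p}$. The same holds at time $t-1$. Dividing by the state gives
$$|\tilde a+\tilde bk_s|\le Cg_s/|x_{s+1}|,\qquad s=t-1,\,t. \tag{13}$$
Since $g_{t+1}\le C|\tilde a+\tilde bk(\theta^*)|$, the case $s=t$ yields
$$g_{t+1}\le C\big(|\tilde b|+|x_{t+1}|^{-1}\big)g_t\le g_t/2$$
for large $R$ and small $\epsilon_1$.

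After the first step of the stretch we therefore have $|k_t-k_{t-1}|\ge g_{t-1}/2$. Subtracting the two cases of (13) gives $|\tilde b|\le C/\min\{|x_t|,|x_{t+1}|\}$. Consequently
$$g_{t+1}\le Cg_t/\min\{|x_t|,|x_{t+1}|\}.$$
As $\log g_t=\ell_{t+1}/p-\ell_t+O(1)$, this reads
$$\ell_{t+2}\le(p+1)\ell_{t+1}-p\ell_t-p\min\{\ell_t,\ell_{t+1}\}+C.$$
Put $\chi_t=\ell_{t+1}/\ell_t>0$. Divide by $\ell_{t+1}$ and use the arithmetic–geometric mean inequality, separately for $\chi_t\ge1$ and $\chi_t<1$. We obtain
$$\chi_{t+1}-\chi_t\le\max\big\{p+1-2\sqrt{2p},\ 1-2\sqrt p\big\}+C/\log R.$$
For $1<p<3+2\sqrt2$ and large $R$, the right side is a negative constant. The first ratios are bounded in terms of $x_0$ and $\epsilon_1$, and all ratios are positive. So the stretch has bounded length, and its signals are bounded. $\square$

## Appendix C. Proof of Theorem 3

As in Guo (1997), we randomize the parameter. Let $\theta^*$ be uniform on $\Theta$. Define $\Theta_t$ with $\Theta_0=\Theta$, and put $Z_t=\max_{\theta\in\Theta_t}|\theta^\top\phi_t|$.

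**A likely event.** For a small $\eta>0$, unrelated to Algorithm 1, consider the event
$$\operatorname{dist}(\theta^*,\partial\Theta)\ge\eta,\qquad |z_t|\ge\eta^{t+1}Z_t\ \text{ and }\ |w_{t+1}|\le\bar w-\eta^{t+1}\ \text{ for all }t\ge0. \tag{14}$$

Suppose first that the noise is uniform on $[-\bar w,\bar w]$. Given $\phi_0,\dots,\phi_t$, the parameter is then uniform on the planar convex set $\Theta_t$. If the range of $\theta^\top\phi_t$ over $\Theta_t$ has length at most $Z_t/2$, then $|z_t|\ge Z_t/2$. Otherwise the conditional density of $z_t$ is concave on an interval longer than $Z_t/2$, and so is at most $4/Z_t$. Hence the conditions at time $t$ in (14) fail with probability at most $C\eta^{t+1}$.

For a bounded noise density $\psi$, this probability increases by a factor of at most $(2\bar w\sup\psi)^{t+1}$. We can therefore fix $\eta$, independently of $x_0$ and the controller, so that (14) has probability at least $1/2$. It remains to show divergence on (14), since averaging over $\theta^*$ then proves the theorem.

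**A lower bound on the gain error.** Use the notation (12). Since $\theta^\top\phi_t=bx_t(k_t-k(\theta))$, (14) implies
$$g_t\ge c\,\eta^{t+1}\max_{\theta\in\Theta_t}|k(\theta)-k(\theta^*)|. \tag{15}$$
In particular $g_0\ge c\eta^2$. So $|z_0|$ and $\ell_1$ are as large as we wish when $|x_0|$ is large.

Put $\underline g_t=\min\{1,g_0,\dots,g_t\}$ and $\Sigma_t=\ell_1+\dots+\ell_t$, with $\Sigma_0=0$. Because $p\ge3+2\sqrt2$, the polynomial $y^2-(p+1)y+2p$ has real roots $\lambda,\mu$. Both exceed $2$, since the polynomial is positive and decreasing at $y=2$.

We prove by induction on $t\ge1$ that
$$|z_r|\ge1+\bar w\ \ (r<t),\qquad \ell_1\le\dots\le\ell_t,\qquad \Sigma_t-\lambda\Sigma_{t-1}\ge2^{t-1}\ell_1. \tag{16}$$
This holds for $t=1$. Assume it holds up to $t$. Then $|z_r|^p\le|x_{r+1}|$ for $r<t$. Put $Y=|x_{t-1}|$ if $t\ge2$, and $Y=1$ if $t=1$. For a small constant $c_1>0$, consider
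$$\theta'=\theta^*+s\,(-k_{t-1},1),\qquad s=\frac{c_1\eta^t\,\underline g_{t-1}}{g_{t-1}Y}.$$
We check that $\theta'\in\Theta_t$.

- We have $\|\theta'-\theta^*\|\le Cs(1+g_{t-1})\le\eta$, so $\theta'\in\Theta$.
- The perturbation leaves $z_{t-1}$ unchanged.
- For $r\le t-2$, it changes $z_r$ by at most $s|x_r|(g_r+g_{t-1})\le Cc_1\eta^t|z_r|/Y$. It therefore changes $f(z_r)$ by at most $Cc_1\eta^t|z_r|^p/Y\le\eta^t$, which is within the noise margin in (14).

A direct calculation gives $|k(\theta')-k(\theta^*)|=sg_{t-1}/|b^*+s|$. By (15),
$$\underline g_t\ge c\,\eta^{2t+1}\underline g_{t-1}/Y.$$
The same inequality holds at earlier times. Multiplying these gives $\log g_t\ge-\Sigma_{t-1}-Ct^2$.

**Closing the induction.** Since $\lambda+\mu=p+1$ and $\lambda\mu=2p$,
$$\begin{aligned}p\log|z_t|&\ge p(\ell_t-\Sigma_{t-1})-Ct^2\\&=(\lambda-1)\Sigma_t+\mu(\Sigma_t-\lambda\Sigma_{t-1})-Ct^2\\&\ge(\lambda-1)\Sigma_t+2^t\ell_1.\end{aligned}$$
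The last step holds for all $t$ once $\ell_1$ is large, because $\mu>2$. Thus $|z_t|\ge1+\bar w$ and $\ell_{t+1}\ge(\lambda-1)\Sigma_t+2^t\ell_1$. This gives (16) at $t+1$. Finally, (16) implies $\ell_t\ge2^{t-1}\ell_1\ge2^t$. $\square$

## Appendix D. Proof of Theorem 5

We use Le Cam's two-point method. Write $\mathcal R=\mathcal R(T)$ and $\delta=\sqrt{\mathcal R/(2T)}$. Then $\delta\to0$, and (4) gives $\omega(\delta)^2\le2/\mathcal R$.

Choose $i$ with $\omega_i(\delta)=\omega(\delta)$, and put $\theta'=\theta^\circ+\delta\gamma_ie_i^\top$. Let $P$ and $P'$ be the laws of $(\phi_0,\dots,\phi_T)$ under $\theta^\circ$ and $\theta'$. Starred trajectories and $z_t$ refer to $\theta^\circ$.

**Information costs tracking error.** Let $h_t$ be one minus the Hellinger affinity between the two conditional laws of $x_{t+1}$. It is a function of $\phi_t$. By Assumption 4,
$$\sqrt{h_t}\le C\min\big\{1,\ |f_i(z_{t,i}+\delta\gamma_i^\top\phi_t)-f_i(z_{t,i})|\big\}.$$
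Under $P$, put $d_t=\|\phi_t-\phi_t^*\|$. Then $|\gamma_i^\top\phi_t|\le d_t+C\mathbf 1\{t=0\}$. Fix a small $\bar d>0$ and distinguish two cases.

If $d_t\le\bar d$ and $T$ is large, both pre-activations lie in $\mathcal Z$, where $f$ is Lipschitz. Since $\alpha\delta\le\omega(\delta)$, we get $\sqrt{h_t}\le C\omega(\delta)d_t+C\delta\mathbf 1\{t=0\}$.

If $d_t>\bar d$, take $\rho=1+|\gamma_i^\top\phi_t|+|f_i(z_{t,i})|$. As $f(z_t)=x_{t+1}-w_{t+1}$, we have $\rho\le C(d_t+d_{t+1})$. Definition 1 gives $\sqrt{h_t}\le C\rho\,\omega(\delta)$.

Summing over $t$, we obtain, $P$-almost surely,
$$\sum_{t<T}h_t\le C\omega(\delta)^2S_T+C\delta^2\le CS_T/\mathcal R+C\delta^2. \tag{17}$$

**The two designs are separated.** Define the observable quantity
$$Q=\sum_{t=1}^T\|u_t-\pi_{\theta'}(x_t)\|^2.$$
Under $P'$, $Q$ is at most $1+L^2$ times the tracking error for $\theta'$.

Under $P$, the terms $\|\pi_{\theta'}(x_t^*)-\pi_{\theta^\circ}(x_t^*)\|^2$ are at most $C\delta^2$ and have conditional means at least $c_0\delta^2$. With probability $1-O(1/T)$, their sum over $1\le t\le T$ is at least $c_0T\delta^2/2=c_0\mathcal R/4$. On that event, the triangle inequality gives
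$$\sqrt Q\ge\sqrt{c_0\mathcal R}/2-\sqrt{(1+L^2)S_T}. \tag{18}$$
Let
$$\mathcal A=\Big\{Q\ge(1+L^2)c\mathcal R,\ \ \sum_{t<T}h_t\le1/50\Big\}.$$
For small $c$, (17) and (18) give $P(\mathcal A)\ge P(S_T<c\mathcal R)-o(1)$, uniformly over controllers.

**Change of measure.** Let $\tilde P$ be the law that uses the transition of $\theta'$ at time $t$ when $h_0+\dots+h_t\le1/50$, and that of $\theta^\circ$ otherwise. Then $\tilde P(\mathcal A)=P'(\mathcal A)$.

Normalize the geometric means of the transition densities of $P$ and $\tilde P$ to obtain a third law. Under it, the affinity of $P$ and $\tilde P$ is the expectation of $\prod(1-h_t)$, taken over the times at which $\theta'$ is used. This product is at least $1-1/50$. The total variation distance between $P$ and $\tilde P$ is therefore at most $\sqrt{2/50}=1/5$.

If $P(S_T\ge c\mathcal R)<1/3$, it follows that $P'(\mathcal A)\ge2/3-1/5-o(1)>1/3$. On $\mathcal A$, the tracking error for $\theta'$ is at least $c\mathcal R$. This proves the first claim.

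If $f$ is locally Lipschitz and the signals are bounded, then $\sqrt{h_t}\le C\delta|\gamma_i^\top\phi_t|$ at all times. The same proof applies with $\omega(\delta)$ replaced by $\delta$ and $\mathcal R$ by $2\sqrt T$. $\square$

## Appendix E. Proof of Lemma 1

Monotonicity and $\omega\le1$ are immediate. Taking $\rho=1$, $v=0$ and $v'=\delta$ gives the lower bound on $\omega$. The bounds on $\mathcal R$ follow, the upper one by taking $\delta=T^{-1/4}$. If $f_1$ is Lipschitz, then $\omega(\delta)\le C\delta$.

Suppose $f_1$ is not Lipschitz, and fix $K>0$. Some interval of length $l$ carries an increment of at least $2Kl$. Let $\rho\ge1$ bound $|f_1|$ on it. For small $\delta$, split it into at most $2l/(\rho\delta)$ pieces of length at most $\rho\delta$. One piece carries an increment of at least $K\rho\delta$, so $\omega(\delta)\ge K\delta$ for all small $\delta$. Thus $\mathcal R(T)\le2\sqrt T/K$ for large $T$. Since $K$ is arbitrary, $\mathcal R(T)=o(\sqrt T)$.

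For the table, values $\rho>1/\delta$ contribute at most $\delta$ to $\omega(\delta)$. We may therefore assume $|v'-v|\le\rho\delta\le1$.

For the power activation put $s=1-1/p$, and for $\sinh$ put $s=1$. The slope on the admissible range is $O(\rho^s)$, and it has this order to the right of $v=f_1^{-1}(\rho)$. Hence
$$\omega(\delta)\asymp\sup_{1\le\rho\le1/\delta}\min\{\rho^{-1},\rho^s\delta\}=\delta^{1/(1+s)}.$$

For the cusp, increments are $O((\rho\delta)^q)$, so $\omega(\delta)\le C\delta^q$. The choice $\rho=2$, $v=1$ gives the reverse bound. The same choice gives $\omega\ge1/2$ for the jump.

Finally, $\omega(\delta)\asymp\delta^a$ implies $\mathcal R(T)\asymp T^{a/(1+a)}$, by balancing the two terms in (4). $\square$
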